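# The Optimal Sample Complexity of Exploration with an Unsupervised Learning Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Wang, Yin, Du and Yang (2020) proved that a clustering oracle makes Block MDPs learnable from polynomially many episodes, and asked for the optimal sample complexity. Suppose there are $S$ latent states per level, $A$ actions and $H$ levels, and that the oracle needs about $d/\epsilon^{\beta}$ observations to reach error $\epsilon$. We show that, up to logarithms, an $\varepsilon$-optimal policy costs

$$
N_\beta=\frac{H^3SA}{\varepsilon^2}+SA\,d\Big(\frac{H^2}{\varepsilon}\Big)^{\beta}
$$

episodes. The upper bound holds for every $\beta\ge1$ once $\varepsilon\le1/\mathrm{poly}(S,A,H)$, and for all $\varepsilon$ when $\beta=1$ and $d\ge S$. The lower bound holds for all algorithms when $\beta\le2$, and for black-box algorithms with at most $e^d$ oracle calls when $\beta>2$. For $\beta=1$ we also obtain regret with the tabular minimax leading term.

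## 1 Introduction

An agent that sees rich observations can cluster them and then explore the clusters as if they were states. Feng et al. (2020) justified this procedure in Block Markov Decision Processes (BMDPs). Their only assumption on the observations is an unsupervised learning oracle that approximately recovers the latent states from i.i.d. draws of any mixture of them.

Their bound is a large polynomial. To simulate $K$ episodes of a tabular learner without a single decoding mistake, their proof runs the oracle to accuracy below $K^{-3}$. If the oracle has sample complexity $d/\epsilon^\beta$, the resulting bound is at least of order $d\,\varepsilon^{-2-6\beta}$. They left open the question studied here:

> *How many episodes does exploration with an unsupervised learning oracle require?*

**Our Contributions.**

- For an arbitrary oracle we give an optimistic algorithm whose regret is the tabular minimax rate plus an additive decoding term (Theorem 1). For $\beta=1$ and $d\ge S$ it needs $\tilde O(N_1)$ episodes. The dependence $d\,\varepsilon^{-8}$ thus becomes $\varepsilon^{-2}+d\,\varepsilon^{-1}$.
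- For every $\beta>1$ we give an algorithm that needs $\tilde O(N_\beta)$ episodes when $\varepsilon\le(SAH)^{-c}$, with $c$ independent of $d$ (Theorem 2). This covers every polynomial oracle allowed by Feng et al.
- We prove matching lower bounds (Theorem 3). Not seeing the state therefore costs one clustering problem, at accuracy $\varepsilon/H^2$, for each state-action pair.

**Main Challenge and Our Technique.** The oracle promises nothing on adaptively collected data, and nothing on observations selected by looking at them. We remove the first restriction with a union bound over the numbers of visits to each latent state. This allows all past data to be reused, and it suffices for $\beta=1$.

For $\beta>1$, the analysis of a single decoder per level loses a factor $(SA)^{\beta-1}$. We instead train a decoder for each preceding state-action pair. Mistakes of different decoders can then accumulate in the data of one state. We control this by accepting a sample only when a suitable family of decoders agrees on it. Rare transitions, whose labels we do not match across decoders, are treated as separate problems that need only low accuracy.

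For the lower bound we hide rare valuable states behind one state-action pair in each of many stages. Their observations carry a planted path that is as hard to detect as the oracle's guarantee permits.

## 2 Related Work

The tabular minimax sample complexity is $\tilde\Theta(H^3SA/\varepsilon^2)$ (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024). Our optimistic planner uses the monotone Bernstein bonus of Zhang et al. (2021), enlarged for corrupted data as in Lykouris et al. (2021). Separating frequent from rare transitions goes back to Kearns and Singh (2002). Our exploration policy uses the log-occupancy design of Li et al. (2024); see also Amortila et al. (2024b).

Most work on BMDPs assumes a known decoder class $\Phi$ and a supervised learning oracle (Du et al., 2019; Misra et al., 2020; Rohatgi and Foster, 2025). For example, Mhammedi et al. (2023) need $\mathrm{poly}(S,A,H)\log|\Phi|/\varepsilon^2$ episodes. Given a finite class $\Theta$ of rank-$S$ kernels, Huang and Cheng (2026) obtain the tight rate $\tilde\Theta(H^4SA\log|\Theta|/\varepsilon^2)$. Their hard instances, like ours, let the agent wait for a favorable state before committing. These results require a function class, which is not given here.

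Amortila et al. (2024a) reduce rich observations to the latent problem using hindsight labels or self-predictive models. Jedra et al. (2022) and van Vuren et al. (2025) obtain additive clustering costs for finite observation spaces under reachability and identifiability assumptions.

The closest work is Feng et al. (2020), and we know of no later improvement or lower bound under their oracle. Their reduction accepts any tabular learner, whereas our algorithms use specific tabular routines.

## 3 Preliminaries

**Notations.** For a distribution $P$ and a function $W$, we write $PW$ for the mean and $\sigma_P(W)$ for the standard deviation. The symbols $\tilde O,\tilde\Theta$ hide powers of logarithms of the parameters. Constants $C,c$ may change between occurrences and depend only on the oracle's exponents $\beta,b$ defined below.

**Block Markov Decision Process.** An episode starts in a fixed state $s_1$. At level $h\in[H]$ the latent state $s_h\in[S]$ emits $x_h\sim q_h(\cdot\mid s_h)$. Different states emit on disjoint sets, and $q_h$ may depend on $h$. The agent sees $x_h$, chooses $a_h\in[A]$ and receives $r_h\in[0,1]$. The law of $(r_h,s_{h+1})$ depends only on $(h,s_h,a_h)$. Level $H+1$ has one terminal state. All these laws are unknown.

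**Policy.** A policy $\phi$ maps observed histories to actions and has value $V^\phi=\mathbb E^\phi\sum_h r_h$. It is $\varepsilon$-optimal if $V^\phi\ge V^*-\varepsilon$, where $V^*$ is the optimal value. We write $V_h^*,Q_h^*$ for the optimal value functions of the latent MDP. A *latent policy* is a randomized rule based on the latent states and actions so far.

## 4 Optimal Unsupervised Reinforcement Learning

### 4.1 Unsupervised Learning Oracle

**Definition 1** (Feng et al., 2020). The oracle receives a level $h$, a list of $n$ observations and a confidence $\delta$, and returns a decoder $f$ with values in $[S]$. Suppose the list is i.i.d. from $\sum_s\mu(s)q_h(\cdot\mid s)$ for some distribution $\mu$. Then, with probability at least $1-\delta$, some permutation $\alpha$ satisfies

$$
\Pr_{s\sim\mu,\;x\sim q_h(\cdot\mid s)}[f(x)\ne\alpha(s)]\le g(n,\delta),
$$

where $g$ is known. We call $\alpha$ the good permutation of $f$.

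**Definition 2.** Let $d,\beta\ge1$ and $C_0=10^6$. The oracle has *rate* $(d,\beta)$ if we can take

$$
g(n,\delta)=\Big(C_0\,\frac{d\log(en)+\log(1/\delta)}{n}\Big)^{1/\beta}. \tag{1}
$$

It has *weak rate* $(d,\beta)$ if $g(n,\delta)\le\big(C_0\,d\log^b(en/\delta)/n\big)^{1/\beta}$ for a fixed $b\ge1$.

The value of $C_0$ is only a normalization. A rate is also a weak rate. Every oracle whose sample complexity is polynomial in $1/\epsilon$ and $\log(1/\delta)$ has a weak rate with some $\beta>1$.

### 4.2 Optimism with Relabeling

Given a number of episodes $K$ and $\delta\in(0,1/2)$, put

$$
L=\log\frac{4SAHK}{\delta},\quad \delta_0=\frac{\delta}{5H(K+1)^{2S}},\quad G=\max_{n\le K}n\,g(n,\delta_0),\quad E=C_1(G+SL).
$$

The constants $C_1,C_2,C_3$ are absolute and are chosen large in this order.

**Algorithm 1.** Start with arbitrary decoders $f_h$, constant at levels $1$ and $H+1$. For $k=1,\dots,K$:

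1. Label all stored *model episodes* with the current decoders. For each $(h,s,a)$, compute the count $\hat n$, mean reward $\hat r$ and next-label distribution $\hat P$.
2. Set $V_{H+1}=0$ and, going backwards, $V_h=\max_aQ_h(\cdot,a)$, where
$$
Q_h(s,a)=\min\Big\{H,\ \hat r+\hat PV_{h+1}+C_2\big(\sigma_{\hat P}(V_{h+1})+1\big)\sqrt{L/\hat n}+C_3HE/\hat n\Big\}.
$$
If $\hat n=0$, set $Q_h(s,a)=H$.
3. Play the policy $\phi^k$ given by $a_h\in\arg\max_aQ_h(f_h(x_h),a)$.
4. By a fair coin, store the episode as a model episode or as a *training episode*. In the second case, retrain each $f_h$, $2\le h\le H$, on all level-$h$ training observations in random order, with confidence $\delta_0$.

**Theorem 1.** *For any oracle, with probability at least $1-\delta$,*

$$
\sum_{k=1}^K\big(V^*-V^{\phi^k}\big)\le CL\Big(\sqrt{H^3SAK}+H^2SA\,(G+SL)\Big).
$$

**Corollary 1.** *From $K$ episodes one can compute, with probability at least $1-3\delta$, a $\xi$-optimal policy and a $\xi$-accurate estimate of its value, where*

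$$
\xi=CL\Big(\sqrt{H^3SA/K}+H^2SA\,(G+SL)/K\Big).
$$

*In particular, for rate $(d,\beta)$ and any $\varepsilon\le H$, it suffices to use $\tilde O\big(H^3SA/\varepsilon^2+(d+S)(H^2SA/\varepsilon)^\beta\big)$ episodes.*

### 4.3 Local Decoders for Slower Oracles

Let $\beta>1$ and $Z=SAH$. A *pair* is $i=(h,s,a)$, with next-state law $P_i$. For $h<H$, an *edge* is $(i,t)$ with $t\in[S]$. The algorithm selects a set of *core edges* and estimates their probabilities by $\hat P_i(t)$. A *core pair* is a pair whose state is $s_1$ or the endpoint of a core edge.

For a latent policy $\pi$, let $\omega^\pi(i)$ be the probability of arriving at $i$ along core edges only. Let $\hat\omega^\pi(i)$ be the same quantity computed with $\hat P$. A *coarse run* of $\pi$ is an episode in which $\pi$ receives labels $F_h(x_h)$ in place of states. The run *reaches* $i$ if its labels and actions follow core edges to $i$. After leaving the core it acts in a fixed arbitrary way.

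A core edge $(i,t)$ from level $h$ leads to the *node*

$$
z(i,t)=\begin{cases}\big(h+1,\ t,\ \lfloor\log_2(1/\hat P_i(t))\rfloor\big),&\beta\le2,\\ (h+1,\ t,\ i),&\beta>2.\end{cases}
$$

The initial state is the root node. A node is thus a state together with some information on how it was entered. We extend $\omega^\pi$ and $\hat\omega^\pi$ to nodes, node-action pairs and sets of pairs.

**Algorithm 2.** The inputs are a batch size $K$ and a threshold $\tau$. Every step uses fresh episodes. Oracle calls and subroutines use confidence $\delta/Z^2$.

1. **Core.** Set $F_1\equiv s_1$. For $h=1,\dots,H-1$, while core pairs remain:
   - Let $\rho_h$ be the uniform mixture, over core pairs $i$ of level $h$, of a policy maximizing $\hat\omega^\pi(i)$.
   - Train $F_{h+1}$ on $\lceil K/H\rceil$ coarse runs of $\rho_h$.
   - On as many further runs, let $J(i,t)$ be the fraction that reach $i$ and then receive label $t$.
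   - If $J(i,t)\ge\tau$, make $(i,t)$ a core edge, with $\hat P_i(t)=J(i,t)/\sum_{t'}J(i,t')$.

2. **Design.** Among the occupancy vectors $(\hat\omega^\pi(z,a))_{z,a}$, take one maximizing $\sum_{z,a}\log\hat\omega^\pi(z,a)$ and one maximizing $\sum_i\log\hat\omega^\pi(i)$, the latter sum being over core pairs. Let $\rho$ be the Markov policy on nodes that realizes their average. Write $\omega=\omega^\rho$ and $\hat\omega=\hat\omega^\rho$. From now on, "run" means a coarse run of $\rho$.

3. **Local decoders.** For core pairs $i,j$ of the same level $h<H$, define
$$
\lambda_{ji}=\max\Big\{\frac{\hat P_j(t)}{\hat\omega(z(j,t))}:\ (i,t),(j,t)\text{ are core and }z(i,t)=z(j,t)\Big\},
$$
with $\max\emptyset=0$. Let $\mathcal I$ consist of the singletons $\{i\}$ and the nonempty sets $\{i:\lambda_{ji}>y\}$, $y\ge0$. Collect $K$ runs. For each $I\in\mathcal I$, train $f_I$ on the next observations of the runs that reach $I$. Using $K$ further runs, permute the labels of $f_I$ to minimize its disagreement with $F_{h+1}$ on those that reach $I$. Write $f_i=f_{\{i\}}$.

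4. **Exits.** Let $i$ be a core pair and $(i,c)$ a non-core edge. A run *hits* $(i,c)$ if it reaches $i$ and $f_i(x_{h+1})=c$. Count the hits in $K'=\lceil K/Z^2\rceil$ runs. Within $K'$ further runs, apply Corollary 1 to the remainders of the hitting episodes, ignoring $x_{h+1}$, with a quarter of that count as budget. This gives an *exit policy* and a value estimate $v_{i,c}\in[0,H-h]$. If there are too few hits, choose both arbitrarily.

5. **Planning.** Collect $K$ runs. Every run is *accepted* at the root. A run is accepted at $z(i,t)$ if it reaches $i$ and $F_{h+1}(x_{h+1})=f_I(x_{h+1})=t$ for all $I\in\mathcal I$ containing $i$. For a function $W$ on nodes, put $W_j(c)=W(z(j,c))$ if $(j,c)$ is core, and $W_j(c)=v_{j,c}$ otherwise. Going backwards, set $\hat V(z)=\max_a\hat Q(z,a)$. Here $\hat Q(z,a)$ is the average of
$$
r_h+\hat V_j\big(f_j(x_{h+1})\big)
$$
over the runs that are accepted at $z$ and play $a$, and $j$ is the pair underlying $(z,a)$. At level $H$ the second term is zero.

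The output policy stores its current node and plays greedily for $\hat Q$. After a pair $j$ it computes $c=f_j(x_{h+1})$. It moves to $z(j,c)$ if $(j,c)$ is core, and otherwise follows the exit policy of $(j,c)$.

**Theorem 2.** *Suppose the oracle has weak rate $(d,\beta)$ with $\beta>1$. There is $c=c(\beta,b)$ such that the following holds for every $\varepsilon\le(SAH)^{-c}$. With $K$ and $\tau$ as in Appendix B, Algorithm 2 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses $\tilde O(N_\beta)$ episodes and $\tilde O(HN_\beta)$ oracle calls.*

### 4.4 Lower Bound

**Theorem 3.** *Let $S\ge6$, $A\ge3$, $H\ge4\log_2S$, $\varepsilon\le H/32$ and $d,\beta\ge1$. Suppose an algorithm uses at most $K$ episodes and returns an $\varepsilon$-optimal policy with probability at least $3/4$, for every BMDP of this size and every oracle of rate $(d,\beta)$. If $\beta>2$, suppose also that it makes at most $e^d$ oracle calls, each on a list of observations it has received. Then*

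$$
K\ge c\left[\frac{H^3SA}{\varepsilon^2\log S}+SA\,d\Big(\frac{H^2}{\varepsilon\log S}\Big)^{\beta}\right].
$$

Under these size conditions, the optimal sample complexity at constant confidence is therefore $\tilde\Theta(N_\beta)$ in each of the following cases.

| Exponent | Range | Algorithms compared |
|---|---|---|
| $\beta=1$ | $d\ge S$ or $\varepsilon\le H/S$ | all |
| $1<\beta\le2$ | $\varepsilon\le(SAH)^{-c}$ | all |
| $\beta>2$ | $\varepsilon\le(SAH)^{-c}$ and $d\ge C\log(SAH/\varepsilon)$ | those allowed in Theorem 3 |

The last condition on $d$ ensures that Algorithm 2 itself makes at most $e^d$ calls. The proofs are in Appendices A–C.

## 5 Conclusion

In the ranges above, the costs of control and of clustering add, and the clustering cost is paid $SA$ times at accuracy $\varepsilon/H^2$. Our bounds leave a gap for $\beta>1$ at moderate $\varepsilon$, and for $\beta>2$ with unrestricted oracle use. The hard instances also use emissions that vary with the level, so the dependence on $H$ may be smaller when one emission law is shared by all levels.

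## References

- P. Amortila, D. Foster, N. Jiang, A. Krishnamurthy, Z. Mhammedi (2024a). Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904.
- P. Amortila, D. Foster, A. Krishnamurthy (2024b). Scalable online exploration via coverability. ICML.
- E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni (2008). Searching for a trail of evidence in a maze. Ann. Statist. 36(4).
- M. Azar, I. Osband, R. Munos (2017). Minimax regret bounds for reinforcement learning. ICML.
- T. Cover, J. Thomas (2006). *Elements of Information Theory*, 2nd ed.
- O. Domingues, P. Ménard, E. Kaufmann, M. Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT.
- S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford (2019). Provably efficient RL with rich observations via latent state decoding. ICML.
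- F. Feng, R. Wang, W. Yin, S. Du, L. Yang (2020). Provably efficient exploration for reinforcement learning using unsupervised learning. NeurIPS.
- R. Huang, J. Cheng (2026). Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.
- Y. Jedra, J. Lee, A. Proutière, S.-Y. Yun (2022). Nearly optimal latent state decoding in Block MDPs. arXiv:2208.08480.
- M. Kearns, S. Singh (2002). Near-optimal reinforcement learning in polynomial time. Machine Learning 49.
- G. Li, Y. Yan, Y. Chen, J. Fan (2024). Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT.
- T. Lykouris, M. Simchowitz, A. Slivkins, W. Sun (2021). Corruption-robust exploration in episodic reinforcement learning. COLT.
- Z. Mhammedi, D. Foster, A. Rakhlin (2023). Representation learning with multi-step inverse kinematics. ICML.
- D. Misra, M. Henaff, A. Krishnamurthy, J. Langford (2020). Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML.
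- D. Rohatgi, D. Foster (2025). Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.
- T. van Vuren, F. Sloothaak, M. Wolf, J. Sanders (2025). Asymptotically optimal reinforcement learning in Block Markov Decision Processes. arXiv:2510.13748.
- Z. Zhang, X. Ji, S. Du (2021). Is reinforcement learning more difficult than bandits? COLT.
- Z. Zhang, Y. Chen, J. Lee, S. Du (2024). Settling the sample complexity of online reinforcement learning. COLT.

## Appendix A: Proofs for Algorithm 1

We first show that, at all times, each decoder mislabels at most $E$ model observations. The planner therefore sees a tabular data set with few corrupted entries. We then run a variance-aware analysis along the trajectory that is actually executed.

**Lemma 1.** *With probability at least $1-3\delta/5$, the following holds before every episode and at every level $h$, after renaming the labels of $f_h$. Let $N_s$ be the number of model visits to $s$ at level $h$, and let $e(s)=\Pr_{x\sim q_h(\cdot\mid s)}[f_h(x)\ne s]$. Then $\sum_sN_se(s)\le E$, and $f_h$ mislabels at most $E$ model observations.*

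*Proof.* Toss each coin before its episode and hide it from the policy. For each $(h,s)$, draw in advance two i.i.d. tapes of observations, one for training episodes and one for model episodes.

For a count vector $\mathbf n=(n_s)$ with total $1\le n\le K$, let $f_{h,\mathbf n}$ be the oracle's output on the shuffled list formed by the first $n_s$ entries of each training tape. Use independent randomness for each $(h,\mathbf n)$. Every decoder that the algorithm trains is one of these.

For fixed $\mathbf n$, the list has the law of $n$ i.i.d. draws from the mixture $\mu=\mathbf n/n$, conditioned on their latent counts being $\mathbf n$. This event has probability at least $(n+1)^{-S}$ (Cover and Thomas, 2006, Theorem 11.1.4). Hence

$$
\sum_sn_se(s)\le G
$$

holds under some permutation, except with probability $(K+1)^S\delta_0$. A union bound over $(h,\mathbf n)$ costs $\delta/5$. For $\mathbf n=0$ the inequality is trivial.

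The coins of the successive visits to $(h,s)$ are independent and fair. By Hoeffding's inequality, $N_s\le2n_s+CL$ at all times, except with total probability $\delta/5$. Thus $\sum_sN_se(s)\le2G+CSL$.

Finally, fix $\mathbf n$ and $\mathbf N=(N_s)$. The decoder $f_{h,\mathbf n}$ and its permutation are independent of the model tapes. Its number of mistakes on the first $N_s$ entries of these tapes is a sum of independent indicators with mean $\sum_sN_se(s)$. By Bernstein's inequality and a union bound over $(h,\mathbf n,\mathbf N)$, it is at most twice its mean plus $CSL$, except with probability $\delta/5$. ∎

**Lemma 2.** *Let $Y_1,\dots,Y_{H+1}\in[0,H]$ be adapted to a filtration with conditional expectations $\mathbb E_h$. Then*

$$
\mathbb E\sum_{h=1}^H\mathrm{Var}_h(Y_{h+1})\le\mathbb EY_{H+1}^2+2H\,\mathbb E\sum_{h=1}^H(Y_h-\mathbb E_hY_{h+1})_+.
$$

*Proof.* The left side equals $\mathbb E[Y_{H+1}^2-Y_1^2]+\mathbb E\sum_h[Y_h^2-(\mathbb E_hY_{h+1})^2]$. Factor each difference of squares in the sum. ∎

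Renaming labels does not affect the planner, so we use the names from Lemma 1. For a triple $(h,s,a)$, let $r,P$ be its true mean reward and transition law, and $n$ its true number of model visits. Put $m=n+E$ and $W_h=V_h-V_h^*$.

**Lemma 3.** *With probability at least $1-4\delta/5$, the conclusion of Lemma 1 holds, and in every episode $Q_h\ge Q_h^*$ and*

$$
Q_h(s,a)-r-PV_{h+1}\le C\Big[\big(\sigma_P(V_{h+1})+1\big)\sqrt{\tfrac Lm}+\sigma_P(W_{h+1})\sqrt{\tfrac Em}+\tfrac{HE}m\Big]. \tag{2}
$$

*Proof.* We drop the subscript $h+1$. Let $\bar r,\bar P$ be the empirical quantities computed with the true labels. By Bernstein's inequality, except with probability $\delta/5$, all triples, all $n\le K$ and all $t$ satisfy

$$
|\bar r-r|+|(\bar P-P)V^*|\le C\big(\sigma_P(V^*)+1\big)\sqrt{\tfrac Ln}+\tfrac{CHL}n,\qquad \Big(\sqrt{\bar P(t)}-\sqrt{P(t)}\Big)^2\le \tfrac{CL}n .
$$

If $\hat n<2E$, then $Q_h(s,a)=H$ and $m\le4E$, so both claims hold. Otherwise $\hat n,n,m$ are within constant factors of each other. At most $2E$ transitions carry a wrong label, so $|\hat r-\bar r|+\|\hat P-\bar P\|_1\le CE/n$. Since $E\ge SL$, we obtain

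$$
|\hat r-r|+|(\hat P-P)V^*|\le C\big(\sigma_P(V^*)+1\big)\sqrt{\tfrac Ln}+\tfrac{CHE}n,\qquad \ell^2:=\big\|\sqrt{\hat P}-\sqrt P\big\|_2^2\le\tfrac{CE}n. \tag{3}
$$

For any $U\in[0,H]^S$,

$$
|\sigma_{\hat P}(U)-\sigma_P(U)|\le H\ell,\qquad |(\hat P-P)U|\le2\ell\,\sigma_P(U)+H\ell^2. \tag{4}
$$

The first bound follows from $\sigma_P(U)=\min_{y\in[0,H]}\|\sqrt P\,(U-y)\|_2$. The second is Cauchy–Schwarz applied to $\sum_t(\sqrt{\hat P}-\sqrt P)(\sqrt{\hat P}+\sqrt P)(U-PU)$.

For optimism, assume inductively that $W\ge0$. By (3) and (4),

$$
Q_h^*(s,a)\le\hat r+\hat PV^*+C_2\big(\sigma_{\hat P}(V^*)+1\big)\sqrt{L/\hat n}+CHE/\hat n .
$$

Now $\sigma_{\hat P}(V^*)\le\sigma_{\hat P}(V)+(H\hat PW)^{1/2}$, and $C_2(H\hat PW\cdot L/\hat n)^{1/2}\le\hat PW+C_2^2HL/(4\hat n)$. Hence $Q_h^*\le Q_h$ when $C_3$ is large.

For (2), write $(\hat P-P)V=(\hat P-P)V^*+(\hat P-P)W$. Bound the first term by (3), using $\sigma_P(V^*)\le\sigma_P(V)+\sigma_P(W)$. Bound the second term and the bonus by (4). ∎

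**Proof of Theorem 1.** Fix an episode $k$ and take expectations over its trajectory, given the past. Let $m_h$ be the value of $m$ at $(h,s_h,a_h)$. Let $\psi_h$ be the right side of (2) at this triple, plus $H\,\mathbf 1[f_h(x_h)\ne s_h]$. Put

$$
B=\mathbb E\sum_h\psi_h,\qquad u_k=\mathbb E\sum_h1/m_h .
$$

When the label is correct, $V_h(s_h)=Q_h(s_h,a_h)$. In all cases, therefore,

$$
V_h(s_h)\le r+PV_{h+1}+\psi_h,\qquad W_h(s_h)\le PW_{h+1}+\psi_h .
$$

Summing the first inequality and using optimism gives $V^*-V^{\phi^k}\le B$. Lemma 2 gives

$$
\mathbb E\sum_h\sigma_P^2(V_{h+1})\le2H(H+B),\qquad \mathbb E\sum_h\sigma_P^2(W_{h+1})\le2HB .
$$

By Lemma 1, $e(s_h)\le2E/(N_{s_h}+E)\le2E/m_h$. So the indicator terms contribute at most $2HEu_k$ to $B$. Cauchy–Schwarz now yields

$$
B\le C\big(H\sqrt{Lu_k}+\sqrt{HEu_kB}+HEu_k\big),\quad\text{and hence}\quad B\le C\big(H\sqrt{Lu_k}+HEu_k\big).
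$$

Let $X_k=\sum_h1/m_h$ if episode $k$ is a model episode, and $X_k=0$ otherwise. Then $X_k\in[0,H]$ has conditional mean $u_k/2$, and $\sum_kX_k\le HSA(1+\log K)$. Freedman's inequality gives $\sum_ku_k\le CHSAL$, except with probability $\delta/5$. Sum the bound on $B$ over $k$ and apply Cauchy–Schwarz. ∎

**Proof of Corollary 1.** We may assume $K\ge CL$, since otherwise $\xi\ge H$. Run Algorithm 1 on half of the episodes, and draw $\lceil\log_2(1/\delta)\rceil$ of its policies uniformly at random. By Markov's inequality, except with probability $\delta$, one of them has a gap at most twice the average regret. Split the remaining episodes evenly among these policies and return the best empirical one, together with its average return. By Hoeffding's inequality, all the averages are accurate to $CHL/\sqrt K$, except with probability $\delta$. For rate $(d,\beta)$, use $G\le K^{1-1/\beta}(C(d+S)L)^{1/\beta}$. ∎

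## Appendix B: Proofs for Algorithm 2

Lemma 4 shows that coarse runs simulate the core well, and Lemma 5 gives accurate local decoders. Lemma 6 handles exits. Lemma 7 bounds the effect of wrongly accepted samples. Planning then reduces to a tabular problem.

**Parameters.** We may assume $Z\ge2$. Let $\tau=Z^{-c_1}$, with $c_1$ so large that, for a sufficiently large constant $C$,

$$
\tau\le\frac1{CZ^2},\qquad (17SA\tau)^{\min\{1/2,\,1-1/\beta\}}\le Z^{-b-5}. \tag{5}
$$

Choose $c$ in the theorem so that $\varepsilon\le\tau^{20}$ and, if $\beta>2$, also $\varepsilon^{-(1-2/\beta)}\ge Z$. Put

$$
\eta=\frac{2\varepsilon}{\tau^2},\qquad \Delta=\sqrt{\frac{H^3SA}K}+H^2\Big(\frac{SAd}K\Big)^{1/\beta}.
$$

Let $K$ be the least integer with $L^{c_2}\Delta\le\varepsilon$. Then $\varepsilon^{-2}\le K=\tilde O(N_\beta)$. The algorithm uses $O(K)$ episodes and $O(HK)$ oracle calls.

We write $X\lesssim Y$ if $X\le L^{C}Y$ with $C$ independent of $c_2$. Since $L\ge2$, choosing $c_2$ last ensures that every quantity below that is $\lesssim\Delta$ is at most $\varepsilon/100$. Each lemma holds except with probability $O(\delta)$, given the preceding ones. We run the algorithm with $\delta$ divided by a suitable constant.

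**Lemma 4.** *Rename the latent states so that the good permutation of each $F_h$ is the identity. Then, for every core pair $i$ of level $h<H$:*

- *(a) $F_{h+1}$ errs with probability at most $\eta$ when $s_{h+1}\sim P_i$.*
- *(b) On core edges, $\hat P_i(t)\ge\tau$ and $e^{-1/H}\le\hat P_i(t)/P_i(t)\le e^{1/H}$.*
- *(c) The quantity $\max_\pi\omega^\pi(i)P_i(t)$ is at least $\tau/2$ on core edges and at most $16SA\tau$ on the other edges.*

We note two consequences, which are also used in the induction. By (b), $\hat\omega^\pi$ and $\omega^\pi$ are within a factor $e$ of each other. By (a), a coarse run and a latent run of $\pi$ can be coupled so that, except with probability $H\eta$, they agree with correct labels up to and including the endpoint of the first non-core edge. In particular, if $\omega^\pi(i)\ge\tau^2$, a coarse run satisfies

$$
\Pr[\text{reach }i,\ s_{h+1}=t,\ x_{h+1}\in\cdot\,]\ \ge\ \tfrac12\,\omega^\pi(i)\,P_i(t)\,q_{h+1}(\cdot\mid t). \tag{6}
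$$

*Proof.* We use induction on $h$. By (b) and (c) at earlier levels,

$$
\omega^{\rho_h}(i)\ge\frac{\max_\pi\omega^\pi(i)}{8SA}\ge\frac{\tau}{16SA}\ge\tau^2. \tag{7}
$$

The training data for $F_{h+1}$ are i.i.d. from a mixture of emissions, so its error on that mixture is at most $(CdL^bH/K)^{1/\beta}\le\varepsilon$. Now (6) gives (a).

By the coupling and Hoeffding's inequality, $J(i,t)$ and $\sum_tJ(i,t)$ are within $H\eta+\varepsilon\le\tau^3$ of $\omega^{\rho_h}(i)P_i(t)$ and $\omega^{\rho_h}(i)$, respectively. On core edges both relative errors are at most $2\tau^2$, which gives (b). Moreover, $\omega^{\rho_h}(i)P_i(t)$ is at least $\tau/2$ on core edges and at most $2\tau$ on the others. With (7), this gives (c). ∎

Let $D$ be the number of node-action pairs. Always $D\le Z^2$, and $D\lesssim Z$ if $\beta\le2$. The occupancy vectors form a polytope, and each of its points is realized by a Markov policy on nodes. First-order optimality in Step 2 bounds $\sum_i\hat\omega^\pi(i)/\hat\omega(i)$ by $2Z$, and the corresponding sum over $(z,a)$ by $2D$. Hence every latent policy $\pi$ satisfies

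$$
\sum_i\frac{\omega^\pi(i)}{\omega(i)}\le15Z,\qquad \sum_{z,a}\frac{\omega^\pi(z,a)}{\omega(z,a)}\le15D. \tag{8}
$$

With Lemma 4(c), this shows that $\omega(z,a)$, $\omega(i)$ and $\omega(i)P_i(t)$ are at least $\tau^2$ throughout the core.

Put $\gamma=C(dL^b/K)^{1/\beta}\le\varepsilon$. Since $\sum_i\omega^\pi(i)\le H$, Hölder's inequality and (8) give

$$
H\gamma\sum_i\omega^\pi(i)\,\omega(i)^{-1/\beta}\le\gamma H^{2-1/\beta}(15Z)^{1/\beta}\lesssim\Delta. \tag{9}
$$

**Lemma 5.** *For each $I\in\mathcal I$, the good permutation $\alpha_I$ of $f_I$ satisfies*

$$
\Pr[\text{reach }I,\ f_I(x_{h+1})\ne\alpha_I(s_{h+1})]\le\gamma\,\omega(I)^{1-1/\beta}. \tag{10}
$$

*Moreover, $\alpha_I(t)=t$ whenever $(i,t)$ is core for some $i\in I$.*

*Proof.* A run reaches $I$ with probability between $\omega(I)/2$ and $2\omega(I)$. By Chernoff's bound, at least $K\omega(I)/4$ runs do so. This event is determined before $x_{h+1}$ is drawn. Given their number, the selected observations are therefore i.i.d. from a mixture of emissions, and the oracle's guarantee gives (10).

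Some permutation of $f_I$ disagrees with $F_{h+1}$, on a run reaching $I$, with probability at most $\gamma+H\eta$. The $S!$ empirical disagreement frequencies are all accurate to $C\sqrt{SL/K}\le\varepsilon$. After the labels are permuted,

$$
\Pr[\text{reach }I,\ f_I(x_{h+1})\ne s_{h+1}]\le\gamma+2H\eta+2\varepsilon .
$$

If $\alpha_I(t)\ne t$, this and (10) give $\Pr[\text{reach }I,\ s_{h+1}=t]\le2\gamma+2H\eta+2\varepsilon<\tau^2/2$. For a core edge this contradicts (6). ∎

Write $\alpha_i=\alpha_{\{i\}}$. It fixes the core successors of $i$ and permutes the other states among themselves. Let $g_i$ be the probability that $f_i(x_{h+1})\ne\alpha_i(s_{h+1})$ when $s_{h+1}\sim P_i$, with $g_i=0$ at level $H$. By (6), (9) and (10),

$$
g_i\le2\gamma\,\omega(i)^{-1/\beta},\qquad H\sum_i\omega^\pi(i)g_i\lesssim\Delta. \tag{11}
$$

For a non-core edge $(i,t)$, put $c=\alpha_i(t)$. Let $U_{i,t}$ be the expected return of the exit policy of $(i,c)$ when the true state is $t$. Define

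$$
\zeta_{i,t}=\max\{0,\ V_{h+1}^*(t)-v_{i,c},\ v_{i,c}-U_{i,t}\},
$$

and set $\zeta_{i,t}=0$ on core edges.

**Lemma 6.** *Every latent policy $\pi$ satisfies $\sum_{i,t}\omega^\pi(i)P_i(t)\zeta_{i,t}\lesssim\Delta$.*

*Proof.* Let $p=p_{i,c}$ be the probability of hitting $(i,c)$. By Lemma 4(c) and (10), $p\le16SA\tau+H\eta+\gamma\le17SA\tau$.

Given a hit, and with $x_{h+1}$ discarded, the rest of the episode is a BMDP with one initial state. Its first transition is a mixture of the original ones. Its later emissions are unchanged, so the oracle remains valid.

Let $\xi=\xi_{i,c}\le H$ be the accuracy achieved in Step 4. If $pK'\ge CL$, Chernoff's bound shows that the budget is at least $pK'/16$ and that enough hits occur. The weak rate gives $G\lesssim n^{1-1/\beta}(dS^b)^{1/\beta}$ for a budget $n$. By Corollary 1 and (5),

$$
p\xi\lesssim p\sqrt{\frac{H^3SA}{pK'}}+pH^2SA\Big(\frac{dS^b}{pK'}\Big)^{1/\beta}\lesssim Z^{b+3}p^{\min\{1/2,\,1-1/\beta\}}\Delta\le\frac{\Delta}{Z^2}.
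$$

If $pK'<CL$, the same bounds follow from $\xi\le H$.

Let $\theta=\theta_{i,c}$ be the probability, given a hit, that the true state is not $t$. The optimal value of the exit problem is at least $V_{h+1}^*(t)-H\theta$. The value of the exit policy in that problem is within $H\theta$ of $U_{i,t}$. Thus $\zeta_{i,t}\le2\xi+H\theta$.

By (6), the event $\{s_{h+1}=t,\ f_i(x_{h+1})=c\}$ has probability at most $2p/\omega(i)$ under $P_i$. By (10), $\sum_cp_{i,c}\theta_{i,c}\le\gamma\omega(i)^{1-1/\beta}$. Using $\zeta\le H$ when $f_i$ errs, we get

$$
\sum_tP_i(t)\zeta_{i,t}\le Hg_i+\frac2{\omega(i)}\sum_cp_{i,c}(2\xi_{i,c}+H\theta_{i,c})\lesssim H\gamma\,\omega(i)^{-1/\beta}+\frac{S\Delta}{Z^2\omega(i)} .
$$

Multiply by $\omega^\pi(i)$, sum over $i$, and use (8) and (9). ∎

Let $\chi(z)$ be the probability, given acceptance at $z$, that the true state differs from the state of $z$. The family $\mathcal I$ was chosen for the following lemma.

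**Lemma 7.** *A run is accepted at $z$ with probability at least $\omega(z)/2$. Moreover, $\chi(z)\le2H\eta/\tau^2$, and every latent policy $\pi$ satisfies*

$$
H\sum_z\omega^\pi(z)\chi(z)\lesssim\Delta .
$$

*Proof.* We have $|\mathcal I|\le2Z^2$. By the coupling and Lemma 5, the acceptance probability is at least $\omega(z)-H\eta-|\mathcal I|\gamma\ge\omega(z)/2$. A wrong acceptance requires the coupling to fail, which gives the bound on $\chi(z)$.

Let $w_i$ be the probability that a run reaches $i$ and is wrongly accepted at the next level. Suppose this happens with label $t$. Then every $I\in\mathcal I$ containing $i$ has $f_I(x_{h+1})=t=\alpha_I(t)\ne\alpha_I(s_{h+1})$. So (10) implies

$$
\sum_{i\in I}w_i\le\gamma\,\omega(I)^{1-1/\beta}\qquad\text{for all }I\in\mathcal I. \tag{12}
$$

For a core pair $j$, let $X_j=\sum_tP_j(t)\chi(z(j,t))$, summed over core edges. Then $\sum_z\omega^\pi(z)\chi(z)=\sum_j\omega^\pi(j)X_j$. Splitting the wrong acceptances at each node by their preceding pair gives

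$$
X_j\le2e^2\sum_i\lambda_{ji}w_i .
$$

If $\beta>2$, then $\lambda_{ji}=0$ for $i\ne j$, and $\lambda_{jj}\le1/\hat\omega(j)$. Thus $X_j\lesssim\gamma\omega(j)^{-1/\beta}$, and (9) finishes the proof.

Now let $\beta\le2$, and put $\kappa_j=\sum_t\hat P_j(t)/\hat\omega(z(j,t))$. Then $\lambda_{ji}\le\kappa_j\le e\tau^{-2}$. If $z(i,t)=z(j,t)$, then $\hat P_j(t)\le2\hat P_i(t)$. Therefore

$$
\sum_i\hat\omega(i)\lambda_{ji}^2\le\sum_t\frac{2\hat P_j(t)}{\hat\omega(z(j,t))^2}\sum_{i:\,z(i,t)=z(j,t)}\hat\omega(i)\hat P_i(t)=2\kappa_j .
$$

By Markov's inequality, the set $I_y=\{i:\lambda_{ji}>y\}$ has $\omega(I_y)\le\min\{1,2e\kappa_j/y^2\}$. Applying (12) to these sets,

$$
\sum_i\lambda_{ji}w_i=\int_0^{\kappa_j}\sum_{i\in I_y}w_i\,dy\le\gamma\int_0^{\kappa_j}\min\Big\{1,\frac{2e\kappa_j}{y^2}\Big\}^{1-1/\beta}dy\lesssim\gamma\,\kappa_j^{1/\beta}.
$$

In the last step, the range $y\le1$ contributes at most $\min\{1,\kappa_j\}\le\kappa_j^{1/\beta}$. For $1\le y\le\kappa_j$ we used $y^{2/\beta-2}\le\kappa_j^{2/\beta-1}/y$, which holds because $\beta\le2$.

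Finally, $\sum_j\omega^\pi(j)\kappa_j\le e^2\sum_z\omega^\pi(z)/\omega(z)\lesssim Z$ by (8). Hölder's inequality concludes as in (9). ∎

Define a tabular MDP $M^\circ$ on the nodes. At $(z,a)$, with underlying pair $j$, draw $(r,t)$ from the true law of $j$. If $(j,t)$ is core, move to $z(j,t)$. Otherwise stop with the additional payoff $v_{j,\alpha_j(t)}$. The occupancies of a policy $\pi$ in $M^\circ$ are exactly $\omega^\pi$. Let $V^\circ$ be the optimal value function, which does not depend on the data of Step 5.

**Proposition 1.** *The policy $\hat\pi$ that is greedy for $\hat Q$ is $\varepsilon/2$-optimal in $M^\circ$.*

*Proof.* For a function $W$ on nodes, let $(\mathcal TW)(z,a)=\mathbb E[r+W_j(\alpha_j(t))]$. Let $\hat{\mathcal T}$ be its empirical version from Step 5, so that $\hat Q=\hat{\mathcal T}\hat V$.

Since $\rho$ is Markov on nodes, the action of a run accepted at $z$ is independent of its true state. By Lemma 7 and Chernoff's bound, $(z,a)$ has $n\ge K\omega(z,a)/4$ samples. Given $n$, the samples $(r_h,f_j(x_{h+1}))$ are i.i.d. Their law is within total variation $\nu=\chi(z)+g_j$ of the law of $(r,\alpha_j(t))$.

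Let $\sigma^2(z,a)$ be the variance of $r+V_j^\circ(\alpha_j(t))$. The variance under the sampling law is at most $\sigma^2+H^2\nu$. Bernstein's inequality and the usual $\ell_1$ bound for empirical distributions give

$$
|(\hat{\mathcal T}-\mathcal T)V^\circ|\le C\Big(H\nu+\sigma\sqrt{\tfrac Ln}+\tfrac{HL}n\Big),\qquad \ell_1\le C\Big(\nu+\sqrt{\tfrac{SL}n}\Big). \tag{13}
$$

Here $\ell_1$ is the $\ell_1$ distance between the empirical law of the next label and the law of $\alpha_j(t)$.

We have $\nu\le6H\varepsilon/\tau^4$ and $n\ge K\tau^2/4$, so both bounds in (13) are at most $\varepsilon\tau^{-5}$. Backward induction gives $\|\hat V-V^\circ\|_\infty\le H\varepsilon\tau^{-5}$. Hence

$$
\big|(\hat{\mathcal T}-\mathcal T)\hat V-(\hat{\mathcal T}-\mathcal T)V^\circ\big|\le H\varepsilon^2\tau^{-10}\le\frac{\varepsilon}{8H}.
$$

Telescope along an optimal policy and along $\hat\pi$. The gap of $\hat\pi$ is then at most

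$$
2\max_\pi\sum_{z,a}\omega^\pi(z,a)\,|(\hat{\mathcal T}-\mathcal T)\hat V|\le\frac\varepsilon4+2\max_\pi\sum_{z,a}\omega^\pi(z,a)\,|(\hat{\mathcal T}-\mathcal T)V^\circ| .
$$

We bound the last sum using (13). The terms $H\nu$ contribute $\lesssim\Delta$, by (11) and Lemma 7. For the others, let $Y_h$ be the reward collected before level $h$ plus the current value $V^\circ$. After an exit, freeze $Y_h$ at the total payoff. This is a supermartingale in $[0,H]$, so Lemma 2 gives $\sum\omega^\pi\sigma^2\le3H^2$. By Cauchy–Schwarz and (8), the remaining terms contribute

$$
\lesssim H\sqrt{D/K}+HD/K\le2H\sqrt{D/K}.
$$

For $\beta\le2$ this is $\lesssim\Delta$, because $D\lesssim Z$. For $\beta>2$ it is at most $2HZ/\sqrt K\le2HK^{-1/\beta}\lesssim\Delta$, because $K^{1/2-1/\beta}\ge Z$. ∎

**Proof of Theorem 2.** If the exit payoffs of $M^\circ$ were $V_{h+1}^*(t)$, an optimal latent policy would earn exactly $V^*$ there. By Lemma 6, the optimal value of $M^\circ$ is therefore at least $V^*-\varepsilon/100$.

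If the payoffs were $U_{i,t}$, then running $\hat\pi$ in $M^\circ$ would be the same as running the output policy with error-free local decoders. By Lemma 6, this change of payoffs loses at most $\varepsilon/100$. A first local decoding error occurs with probability at most $\sum_i\omega^{\hat\pi}(i)g_i$, which by (11) loses at most another $\varepsilon/100$. Adding the gap from Proposition 1 completes the proof. ∎

## Appendix C: Proofs for the Lower Bound

We chain together many search problems, each with about $SA$ arms. A good policy must solve half of them on average. The two terms of the theorem come from two ways of hiding the special arm. The use of a tree to create the arms follows Domingues et al. (2021).

**The stages.** Put

$$
k_0=\lfloor\log_2(S-2)\rfloor,\quad B=2^{k_0}A,\quad R=\Big\lfloor\frac H{2k_0+4}\Big\rfloor,\quad H'=\lceil H/2\rceil,\quad p=\frac{8\varepsilon}{H'R}.
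$$

Then $B\ge\max\{12,SA/3\}$, $R\ge H/(8\log_2S)$ and $p\le1/(2R)$.

There are absorbing states WIN and LOSE. The only reward is $1$ in WIN on each of the last $H'$ levels. An episode begins with $R$ stages of $k_0+2$ levels each. In a stage the agent descends a deterministic binary tree of depth $k_0$ and takes an action at a leaf. This selects one of $B$ *arms*, and one arm in each stage is *special*.

The arm leads to an outcome level, where the agent may bet $0$, bet $1$, or pass with any other action. Passing starts the next stage. After the last stage, passing leads to WIN or LOSE by a fair coin. At the outcome state $u$, either bet leads to WIN or LOSE by a fair coin. We use two families.

- *Visible family.* An ordinary arm leads to WIN and to LOSE with probability $1/(4R)$ each, and otherwise to $u$. For the special arm these probabilities are $1/(4R)+p/2$ and $1/(4R)-p/2$. Every state emits its name, so the oracle is trivial.
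- *Hidden family.* An ordinary arm leads to $u$. The special arm leads to each of two hidden states $u_0,u_1$ with probability $p/2$, and otherwise to $u$. At $u_w$, bet $w$ leads to WIN and the other bet leads to LOSE. The emissions of $u,u_0,u_1$ are defined below. All other states emit their names.

Let $P_l$ be the probability that a policy pulls the special arm of stage $l$. In both families it wins with probability at most $\frac12+\frac p2\sum_lP_l$. The policy that pulls every special arm, and bets only in hidden states, wins with probability at least

$$
\tfrac12+\tfrac p2\sum_{l=1}^R\big(1-\tfrac1{2R}\big)^{l-1}\ge\tfrac12+\tfrac{3pR}8 .
$$

Since $\varepsilon=H'pR/8$, every $\varepsilon$-optimal policy has $\sum_lP_l\ge R/2$.

Draw the special arms uniformly, and draw all stages independently. Represent the pulls of each arm by a tape of outcomes. The *null version* of a stage has only ordinary arms.

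**Lemma 8.** *Suppose that, for each stage, the algorithm's run can be coupled with its run on the null version of that stage as follows. Except with probability $0.11$, the two runs agree until the special arm is pulled for the $(T+1)$-st time. Then $K\ge B(T+1)/6$.*

*Proof.* The null run is independent of the identity of the special arm. It therefore pulls that arm more than $T$ times with probability at most $K/(B(T+1))$. The probabilities with which a fixed policy selects the arms of stage $l$ depend only on the earlier stages, and they sum to at most one. So the null run's output has $\mathbb EP_l\le1/B$. For the real output,

$$
\tfrac38\le\frac1R\sum_l\mathbb EP_l\le\tfrac1{12}+0.11+\frac K{B(T+1)}. \qquad ∎
$$

**The hidden emissions.** Take an infinite rooted tree with $M_k$ vertices at depth $k\ge1$, in which vertices of equal depth have equally many children. An observation consists of a bit $x_v$ for each non-root vertex and an extra bit $y_v$ for each vertex of depth one.

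Under $u$, all bits are independent and fair. Each stage has a secret uniformly random path $\kappa=(\kappa_1,\kappa_2,\dots)$. Under $u_w$, we set $x_{\kappa_k}=1$ for all $k$ and $y_{\kappa_1}=w$, and leave the other bits fair. These three laws are carried by disjoint sets, because under $u$ the path is all ones with probability zero. This is a variant of the planted-path model of Arias-Castro et al. (2008).

A tape entry consists of the observation and the winning bet. Let $Q_0$ be the law of an ordinary entry. Put

$$
T=\lfloor d\,(100p)^{-\beta}\rfloor ,
$$

and let $U\subseteq[T]$ index the hidden states among the first $T$ entries of the special tape.

We need one computation. Truncate the observations at depth $J$. Relative to $Q_0$, a hidden entry has density $\Lambda_\kappa$ equal to $2^{J+1}$ times the indicator that the path is all ones and the winning bet is $y_{\kappa_1}$. If two truncated paths share exactly $k$ non-root vertices, then

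$$
\mathbb E_{Q_0}[\Lambda_\kappa\Lambda_{\kappa'}]=\begin{cases}1,&k=0,\\2^{k+1},&k\ge1.\end{cases}
$$

Take any law of $U$, and let $U'$ be an independent copy. The law of the first $T$ entries, averaged over $\kappa$ and $U$, therefore has divergence from $Q_0^T$ bounded by

$$
\chi^2\le\sum_{k\ge1}M_k^{-1}\,\mathbb E\,2^{(k+1)|U\cap U'|}. \tag{14}
$$

This bound does not depend on $J$. The resulting bound $\frac12\sqrt{\chi^2}$ on total variation thus holds without truncation as well.

For $1\le\beta\le2$, set $a_k=dk\,2^{k(\beta-1)}$ and $M_k=2^{\lceil10a_k\rceil}$.

**Lemma 9.** *For $1\le\beta\le2$, one fixed oracle, which does not know $\kappa$, has rate $(d,\beta)$ for every $\kappa$.*

*Proof.* Let $g$ be given by (1). We may assume $g<1$, and then $g\ge1/n$. Put $k=\lceil\log_2(8/g)\rceil$. For a vertex $v$ of depth $k$, let $\mathcal C_v$ be the set of observations that are all ones on the path to $v$.

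The oracle chooses the $v$ whose set contains the most samples. Let $v_1$ be its ancestor of depth one. The decoder labels an observation in $\mathcal C_v$ as $u_w$ with $w=y_{v_1}$. It labels other bit arrays as $u$, and names as themselves.

Let $m=\mu(u_0)+\mu(u_1)$. If $m\le g/2$, every $v$ gives error at most $m+2^{-k}\le g$. Suppose $m>g/2$. The correct vertex gives error at most $2^{-k}$, and its set has mass at least $m$. Every other set has mass at most $m/2+2^{-k}\le3m/4$. By Chernoff bounds at the threshold $7nm/8$, a wrong vertex is chosen with probability at most $M_ke^{-ng/288}$.

Since $2^k\le16/g$ and $k\le4\log(en)$, we have $\log M_k\le512\,d\log(en)\,g^{1-\beta}$. Also $ng=C_0(d\log(en)+\log(1/\delta))\,g^{1-\beta}$. The failure probability is therefore at most $\delta$. ∎

**Lemma 10.** *For $1\le\beta\le2$, the first $T$ entries of the special tape are within total variation $0.1$ of $Q_0^T$.*

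*Proof.* Condition on $|U|\le50pT$, which has probability at least $0.98$ by Markov's inequality. Note that $T\le dp^{-\beta}/100$.

If $2^k\le1/p$, then $p^{2-\beta}\le2^{-k(2-\beta)}$, and so

$$
\mathbb E\,2^{(k+1)|U\cap U'|}\le0.98^{-2}(1+2^{k+1}p^2)^T\le2\exp\big(d\,2^{k(\beta-1)}/50\big)\le2\cdot2^{a_k}.
$$

If $2^k>1/p$, then $(k+1)|U|\le100kpT\le dk\,p^{1-\beta}\le a_k$, and the same bound holds.

Since $a_k\ge k$, (14) gives $\chi^2\le2\sum_k2^{-9k}<0.004$. Removing the conditioning, the total variation is at most $0.02+\frac12\sqrt{0.004}<0.1$. ∎

**Proof of Theorem 3.**

*The first term.* In the visible family, one special pull has $\chi^2$ divergence $2Rp^2$ from an ordinary pull. Take $T=\lfloor1/(100Rp^2)\rfloor$ for this family. By Pinsker's inequality, the first $T$ entries of the two tapes are within total variation $0.1$. Lemma 8 gives $K\ge B/(600Rp^2)$, which is of the claimed order.

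*The second term for $\beta\le2$.* In the hidden family, use the oracle of Lemma 9 in both the real and the null run. Lemmas 8 and 10 give $K\ge Bd(100p)^{-\beta}/6$, which is of the claimed order.

*The second term for $\beta>2$.* Take $M_k=2^{20k(T+1)}$. Applying (14) to each fixed set $U$ gives $\chi^2\le\sum_k2^{-18k}$. So the first $T$ entries, jointly with $U$, are within total variation $0.1$ of a sample from $Q_0^T$ together with an independent $U$.

The oracle now depends on the instance. With $g$ as in (1), it returns the true decoder if $g<1$ and its list contains at least $ng/2$ distinct observations of hidden states. Otherwise it returns the default decoder, which labels every bit array as $u$.

This oracle has rate $(d,\beta)$. If the hidden mass is at most $g$, either output is accurate enough. Otherwise Chernoff's bound shows that it returns the default with probability at most $e^{-ng/8}\le\delta$, since $ng\ge ng^\beta\ge C_0\log(1/\delta)$.

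In the null run the oracle for this stage always returns the default, and $U$ is independent of that run. Consider a queried list of length $n$ with $g<1$. The number of its distinct entries indexed by $U$ is binomial, with mean at most

$$
p\min\{n,T\}\le p\,T^{1/\beta}n^{1-1/\beta}\le ng/100 .
$$

It reaches $ng/2$ with probability at most $(e/50)^{ng/2}\le e^{-C_0d}$. Over $e^d$ calls, the total probability is less than $0.01$. Outside this event and the failure of the tape coupling, the real and null runs agree until pull $T+1$ of the special arm. Lemma 8 again gives $K\ge Bd(100p)^{-\beta}/6$.

The algorithm must succeed on both families, so $K$ is at least half the sum of the two bounds. ∎
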